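# Every Color Counts: Recurrent Graph Neural Networks of Bounded Precision Capture Bounded Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what recurrent Graph Neural Networks (GNNs) can compute with a given number of bits per node. Let $n$ be the order of the input graph, $\Delta$ its maximum degree, and $\ell$ its number of Color Refinement classes. For every precision $p\ge\log\Delta$, we prove that a node property is computed by a converging recurrent GNN with sum aggregation, ReLU activation and $O(p)$-bit states if and only if it is invariant under Color Refinement and decidable in space $O(\ell p+\log n)$. One network serves all graphs. It receives no graph size, identifiers or random bits, and its time overhead is polynomial. In comparison, the universality theorem of Rosenbluth and Grohe needs the graph size and polynomially many bits per node.

On graphs of bounded degree, our theorem exactly characterizes converging recurrent GNNs of constant precision. We also show that the threshold $\log\Delta$ cannot be lowered and that precision induces a strict hierarchy.

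## 1 Introduction

#### Graph Neural Networks

A message-passing GNN keeps a vector at every node. A layer updates this vector by applying a Multilayer Perceptron (MLP) to it and to an aggregate of the neighbors' vectors. Nodes to which Color Refinement gives the same color always hold the same vector (Morris et al. 2019; Xu et al. 2019). We study *uniform* expressivity, where a single network must be correct on graphs of all sizes.

#### Recurrent Graph Neural Networks

A recurrent GNN repeats its layer, in the original model until a fixed point is reached (Scarselli et al. 2009). Pflueger, Tena Cucala, and Kostylev (2024) relate such networks, with unrestricted layers, to bisimulation. Rosenbluth and Grohe (2025) prove that sum aggregation and a rational ReLU MLP suffice for every computable function that respects Color Refinement, with polynomial overhead, if the nodes are told the graph size.

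Bollen et al. (2025) express the graded $\mu$-calculus without the size, using a global halting test. Bollen and Van den Bussche (2026) compare halting with convergence. Other recent work treats arithmetic circuits (Barlag et al. 2026) and set-based aggregation (Bonet 2026). See Kuusisto and Lutz (2026) for a survey.

#### Precision

The weights in the construction of Rosenbluth and Grohe have finite precision, but the node states grow. For $k$-bit features, a message has $3kn^4$ bits, and each node collects all information about the graph that is available to it. At the other extreme, Ahvonen et al. (2024) study recurrent GNNs over a fixed floating-point format and characterize them by a rule-based modal logic and by distributed automata.

This leaves a basic question. How much of the universality of recurrent GNNs comes from recurrence, and how much from packing a graph into a number? We know of no earlier characterization, on general graphs, of recurrent GNNs of a given precision by a complexity class.

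#### Memory Limit

Equally colored nodes hold equal states, so a network with $p$ bits per node has only $\ell p$ usable bits. The question is whether it can use them all. For small $p$ there are serious obstacles. A node cannot store its own color, count to the diameter, or address one particular neighbor. There is also no distinguished node from which to organize a computation.

Distributed computing offers partial answers. With unbounded memory, anonymous processors can compute the quotient of their network (Angluin 1980; Boldi and Vigna 2002). Finite automata with ports and a given leader can organize their network along a spanning tree (Rosenstiehl, Fiksel, and Holliger 1972; Wu and Rosenfeld 1979). A scheduler that breaks symmetry yields linear space on bounded-degree graphs (Czerner et al. 2021). Closest to our work is Bacquey (2014), who shows that a cellular automaton on a periodic word can isolate a minimal period and compute on it. We need such a result for arbitrary graphs, without ports.

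#### New Results

We show that recurrent GNNs attain the memory limit.

1. For every $p\ge\log\Delta$, precision $O(p)$ gives exactly the color-invariant properties decidable in space $O(\ell p+\log n)$. The time overhead is a polynomial factor. (Thm. 4.2)
2. The condition $p\ge\log\Delta$ is necessary, up to a constant factor. (Prop. 5.1)
3. On bounded-degree graphs, constant precision gives exactly color-invariant space $O(\ell+\log n)$. No converging finite-state message-passing architecture does more. (Cor. 5.2)
4. With $O(\log\Delta)$ bits, a single network decides any given property in space $O(n\log\Delta)$ on almost all graphs. (Cor. 5.3)
5. More precision gives strictly more properties. Unbounded precision gives all decidable color-invariant ones. (Cors. 5.4 and 5.5)
6. The characterization also holds for halting networks that know $n$, for every $p\ge\log n$. (Thm. 5.6)

#### Roadmap

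Section 3 shows how to pass between a graph and its quotient in small space. Section 4 states the main theorem and reduces it, through intermediate models, to a recurrent GNN. Section 5 gives the further results. Proofs are in the appendix.

## 2 Preliminaries

Graphs are finite, simple and undirected unless stated otherwise. Each node $v$ has a *feature* $Z(v)$ from a fixed finite set $\Sigma$, and $N(v)$ is its set of neighbors. We write $n=|G|$ for the order of $G$, and $\Delta=\Delta(G)$ for the larger of $2$ and the maximum degree.

A *node property* $P$ assigns a bit $P(G,v)$ to every graph and node, invariantly under isomorphism. Algorithms are deterministic Turing machines with read-only access to the adjacency matrix, the features and $v$. Space means work space. Time bounds are nondecreasing.

An MLP has rational weights and ReLU activations. The bit length of a rational number is that of its numerator and denominator in lowest terms.

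## 3 Message-Passing Information

The *colors* of a node are
$$c^0_G(v)=Z(v),\qquad c^{t+1}_G(v)=\big(Z(v),\{\!\{c^t_G(w):w\in N(v)\}\!\}\big).$$
Two nodes, possibly of different graphs, are *equivalent* if their colors agree for all $t$. The equivalence classes within $G$ are its *color classes*, and $\ell=\ell(G)$ is their number. A node property is *color-invariant* if it agrees on equivalent nodes. This is also known as invariance under graded bisimulation.

A *table* $Q=(s,z,A)$ consists of $s\ge1$, $z\in\Sigma^s$ and $A\in\mathbb N^{s\times s}$. A graph *realizes* $Q$ via a partition $V_1,\dots,V_s$ if every node of $V_i$ has feature $z_i$ and exactly $A_{ij}$ neighbors in $V_j$. We use three standard facts.

- **(F1)** The color classes form the coarsest partition via which $G$ realizes a table. For any ordering of the classes, we call this table a *quotient table* of $G$.
- **(F2)** If two graphs realize the same table, then nodes in corresponding parts are equivalent.
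- **(F3)** In a connected graph, every node is at distance less than $\ell$ from some node of each color class. Indeed, the quotient is connected and its paths lift to $G$.

When $\ell$ is small, there is no room to write down a coloring of $G$. There may not even be room for the quotient table. The next two lemmas give implicit access in both directions.

**Lemma 3.1.** *Given $(G,v)$, one can fix a quotient table of the component of $v$, with $v$ in the first class, and compute any of its entries on demand, in space $O(\ell\log\Delta+\log n)$.*

Call a table *connected* if the pairs $ij$ with $A_{ij}>0$ form a connected graph on $[s]$. The following is a space-bounded form of the inversion theorem of Otto (1997) and Kiefer, Schweitzer, and Selman (2022).

**Lemma 3.2.** *Let $Q$ be a table with $s$ rows and row sums at most $\Delta$. In space $O(s\log\Delta)$ and time $\mathrm{poly}(s,\Delta)$ one can decide whether $Q$ is connected and realizable. If it is, then $Q$ has a realization $H_Q$ of minimum order such that $\log|H_Q|=O(s\log\Delta)$, and the order, parts and adjacencies of $H_Q$ can be computed on demand within the same bounds.*

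## 4 Main Result

**Definition 4.1.** A *Recurrent Sum-GNN* (R-GNN) consists of a map $\iota:\Sigma\to\mathbb Q^d$ and an MLP $F:\mathbb Q^{2d}\to\mathbb Q^d$. Its states on $G$ are
$$x^0_v=\iota(Z(v)),\qquad x^{t+1}_v=F\Big(x^t_v,\sum_{w\in N(v)}x^t_w\Big).$$
It *converges in $t$ iterations* if $x^{t+1}_v=x^t_v$ for all $v$. It *computes* $P$ if it converges on every graph and the last coordinate of the final state of $v$ is $P(G,v)$. Its *precision* on $G$ is the largest bit length of an entry of any $x_v^t$.

We use convergence because nodes that do not know the graph size cannot, in general, know that they are done (Rosenbluth and Grohe 2025). Theorem 5.6 treats halting.

**Theorem 4.2.** *Let $p(\ell,\Delta)\ge\log\Delta$ be nondecreasing in both arguments. For a node property $P$, the following are equivalent.*

1. *$P$ is computed by an R-GNN of precision $O(p(\ell,\Delta))$.*
2. *$P$ is color-invariant and decidable in space $O(\ell\cdot p(\ell,\Delta)+\log n)$.*

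*If the algorithm in (2) runs in time $T(n)$, then the R-GNN converges in $T(n)\cdot\mathrm{poly}(n)$ iterations. The same statements hold over the graphs of degree at most any fixed bound.*

For example, every color-invariant property in logarithmic space is computed with $O(\log\Delta)$ bits in polynomially many iterations.

The implication from (1) to (2) follows from Lemma 3.1. For the converse, the network has to assemble its color classes into one machine.

### 4.1 Intermediate Reductions

We begin with a machine that reads a table one bit at a time.

**Definition 4.3.** A *table machine* $M$ has a finite control, finitely many binary stacks, and two pointers $i,j\in[s]$ into a table $(s,z,A)$. The pointers start at $1$ and can be advanced cyclically. In each step, the control state selects one of the following questions, and $M$ receives one *answer bit*:

- whether $i=1$, or whether $j=1$;
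- whether $z_i$ is a given feature;
- the next bit of the unary code $1^{A_{ij}}0$. A code is read to its end before a pointer moves.

The machine may write a bit to output cell $i$. We require that $M$ halts on every table and begins with a *scan*. In the scan it first advances $i$ until it returns to $1$, and then reads every $z_i$ and every $A_{ij}$. With row sums at most $\Delta$, this takes $O(s^2\Delta)$ steps.

The *load* $\sigma_M(\ell,\Delta)$ is the maximum of $\lceil S/s\rceil$ over all tables with $s\le\ell$ rows and row sums at most $\Delta$, where $S$ is the space that $M$ uses on the table. For connected $G$, let $T_M(G)$ be the largest running time of $M$ on a quotient table of $G$.

**Lemma 4.4.** *Let $P$ be color-invariant and decided by an algorithm in time $T(n)$. There is a table machine $M$ that, on every quotient table of a connected graph $G$, outputs the value of $P$ on each class, with $T_M(G)\le T(n)\,\mathrm{poly}(n)$. If the algorithm satisfies the space bound of Theorem 4.2(2), then $\sigma_M=O(p)$.*

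Next we distribute $M$, assuming for now that a node can tell its neighbors apart. A *port graph* is a possibly infinite graph of bounded degree whose nodes have features and positive integer *names*, such that the neighbors of each node have distinct names. Each node also assigns a positive integer *weight* to each neighbor. The sum of these weights is its *weighted degree*.

The following protocol grows trees, in the spirit of Gallager, Humblet, and Spira (1983) and Bacquey (2014). Every tree acts as though it contained exactly one node of each color class. Adjacent trees compare the answers they receive, and a difference decides which of them survives.

**Definition 4.5.** The *forest protocol* for $M$ runs on a port graph in synchronous *stages*. At each stage, a node is either *free* or belongs to one of a family of disjoint rooted subtrees. The nodes of a tree have *addresses* $1,\dots,s$ in preorder, with children ordered by name.

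Each tree runs its own copy of $M$, with the pointers represented by pebbles. The entry $z_i$ is the feature of the node under the $i$-pebble. The entry $A_{ij}$ is the total weight of that node's neighbors that carry a $j$-pebble, whichever tree they belong to.

Every node *displays* a symbol from $\bot<0<1<\star$. Free nodes display $\bot$. The nodes of a tree display $\star$ if its machine has not yet made a step, and otherwise the last answer bit. At stage $0$, each node is a tree by itself. The rules are as follows.

- **(R1)** If a neighbor of a tree displays a larger symbol than the tree, then the tree *dissolves*: its nodes become free.
- **(R2)** Otherwise, if a neighbor displays a smaller symbol, the tree restarts its machine.
- **(R3)** Otherwise, the machine makes one step. If it has already halted, the tree dissolves instead. Nodes keep their output bits.
- **(R4)** A free node with a neighbor displaying $\star$ becomes a child of the least-named such neighbor.

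A tree that gains a node by (R4) applies (R2) in that stage. So its shape is fixed while its machine runs.

**Lemma 4.6.** *From any start until its next restart or dissolution, a tree with $s$ nodes receives the answers of one fixed table with $s$ rows. In this table, $A_{ij}$ is the total weight of those neighbors of the node with address $i$ that have address $j$ in their own trees.*

**Definition 4.7.** A *port algorithm* runs in synchronous *rounds*. The state of a node consists of a public *register* and finitely many private binary stacks. In a round, the node reads its own name, feature, register and stack tops, and the names, weights and registers of its neighbors. It computes a new register and performs at most one operation per stack. If the names it sees and its weighted degree are at most $K$, then the register and the work space of this computation have $O(\log K)$ bits.

**Lemma 4.8.** *The forest protocol is implemented by a port algorithm $\Pi$ with the following properties.*

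- *(a) A node advances by at most one stage per round, and adjacent nodes are at most one stage apart. A free node advances exactly when some neighbor is ahead and none is behind.*
- *(b) The work of a tree in a stage is done by one token, which moves by at most one edge per round. Only its holder operates on stacks. The token makes $O(1)$ depth-first traversals. Once all nodes have reached the stage, it pauses only to erase stacks.*
- *(c) A tree with $s$ nodes stores a stack of height $S$ with at most $\lceil S/s\rceil$ symbols per node.*

The input graph is not a port graph, and equivalent neighbors can never get different names. We therefore let equally named neighbors act as one.

**Definition 4.9.** Let $G$ be connected, with arbitrary names $\nu$. For each node $u$ and each name occurring in $N(u)$, choose one neighbor of that name. The *unfolding* $U$ is the forest of all walks $v_0,\dots,v_m$ that always step to a chosen neighbor and satisfy $\nu(v_{h+1})\ne\nu(v_{h-1})$ for $0<h<m$. A walk is adjacent to its one-step extensions. It is a *copy* of its last node, whose name and feature it inherits.

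A copy of $u$ has exactly one neighbor of each name $a$ occurring in $N(u)$. Its weight is the number of nodes in $N(u)$ named $a$. Thus $U$ is a port graph.

The run of $\Pi$ on $U$ is *consistent up to round $\tau$* if the following hold after every round $r\le\tau$.

1. The state of a copy of $u$ depends only on the color class of $u$. We then call it the state of $u$.
2. Equally named neighbors of any node of $G$ have equal registers.

**Lemma 4.10.** *There is a bound $\tau=T_M(G)\cdot\mathrm{poly}(\ell,\Delta)$, independent of the names, with the following property. If the run is consistent up to round $\tau$, then no state changes in round $\tau$ or later, and the nodes hold the outputs of $M$ on a quotient table of $G$.*

### 4.2 Reduction to R-GNN

**Lemma 4.11.** *For every table machine $M$ there is an R-GNN that converges on every connected graph $G$ to the outputs of $M$ on a quotient table of $G$. It has precision $O(\log\Delta+\sigma_M(\ell,\Delta))$ and needs $T_M(G)\cdot\mathrm{poly}(\ell,\Delta)$ iterations.*

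Two gaps separate $\Pi$ from an R-GNN.

1. *A naming gap.* Equally named neighbors of a node may start to behave differently. The node detects this in the sums it receives. The network then uses the difference to separate their names, compresses all names to $O(\Delta^2)$ values, and restarts. Each pair of color classes causes at most one such restart for a given degree bound.
2. *A timing gap.* Restarts reach different nodes at different times, $\Delta$ is unknown, and the network must come to rest. We combine synchronization (Awerbuch 1985) with resets (Afek, Awerbuch, and Gafni 1987), using clocks that are compared modulo $3$.

## 5 Further Results

The lower limit on $p$ in Theorem 4.2 is needed. The property in the next statement is color-invariant and decidable in space $O(\log n)$.

**Proposition 5.1.** *Every R-GNN that computes "$v$ has even degree" has precision $\Omega(\log\Delta)$ on complete graphs.*

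A *finite-state algorithm* has finitely many node states and an arbitrary update function of a node's state and the multiset of its neighbors' states. This includes recurrent GNNs over a fixed floating-point format, with any activation and multiset aggregation.

**Corollary 5.2.** *On graphs of degree at most a fixed bound, the following are equivalent.*

1. *$P$ is computed by a converging finite-state algorithm.*
2. *$P$ is computed by an R-GNN of constant precision.*
3. *$P$ is color-invariant and decidable in space $O(\ell+\log n)$.*

Almost all graphs are connected and satisfy $\ell=n$ (Babai, Erdős, and Selkow 1980). On these graphs, invariance is no restriction.

**Corollary 5.3.** *For every node property decidable in space $O(n\log\Delta)$, some R-GNN of precision $O(\log\Delta)$ computes it on all connected graphs with $\ell=n$.*

This includes Hamiltonicity and 3-colorability, with exponentially many iterations.

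**Corollary 5.4.** *Let $|\Sigma|\ge4$. Let $p,q\ge1$ be nondecreasing, with $p=o(q)$ and $m\mapsto m\,q(m)$ space-constructible. On graphs of degree at most $2$, some property is computable with precision $O(q(\ell))$ but not with precision $O(p(\ell))$.*

**Corollary 5.5.** *Without a precision bound, R-GNNs compute exactly the decidable color-invariant properties. Those that converge in polynomially many iterations compute exactly the color-invariant properties in polynomial time.*

Finally, we return to the model of Rosenbluth and Grohe. A *size-aware* R-GNN has $n$ in its initial state. A node's answer is its output when a designated "finished" coordinate first equals $1$. Precision is measured until all nodes have finished. A property is *mp-invariant* if it agrees on equivalent nodes of graphs of equal order.

**Theorem 5.6.** *Let $p(n)\ge\log(n+1)$. A node property is computed by a size-aware R-GNN of precision $O(p(n))$ if and only if it is mp-invariant and decidable in space $O(\ell\cdot p(n))$. If the algorithm runs in time $T(n)$, the network finishes in $T(n)\cdot\mathrm{poly}(n)$ iterations.*

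## 6 Concluding Remarks

A recurrent GNN can use all the memory that symmetry leaves it, up to a constant factor. A node needs only enough bits to count its neighbors and to hold its share of the work space.

Two questions remain open. Our time overhead is a polynomial factor, whereas Rosenbluth and Grohe obtain an additive polynomial using long states. What is the best trade-off between time and precision? Also, for $p=o(\log\Delta)$ on graphs of unbounded degree, Proposition 5.1 shows that a coarser invariance applies. We do not know whether the corresponding memory limit is attained.

## Appendix A: Color Refinement in Small Space

### Proof of Lemma 3.1

Write $u\sim_t w$ if $c^t_G(u)=c^t_G(w)$. Then $u\sim_{t+1}w$ holds exactly when $u$ and $w$ have equal features and degrees, and every $x\in N(u)$ has some $y\in N(w)$ with $x\sim_t y$ and
$$|\{x'\in N(u):x'\sim_t y\}|=|\{y'\in N(w):x\sim_t y'\}|.$$
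Evaluate this recursively. Every recursive call concerns a pair in $N(u)\times N(w)$, so only the current pair needs to be stored in full. A frame holds $O(1)$ counters bounded by $\Delta$, and the positions of $u$ and $w$ in the neighbor lists of the new pair. These positions restore the pair on return. Hence $\sim_t$ is decidable in space $O(t\log\Delta+\log n)$.

By looping over all pairs, find the least $t$ with ${\sim_t}={\sim_{t+1}}$. Then $t<\ell$, and $\sim_t$ is equivalence.

Now grow a tree of representatives from $v$. While some representative has a neighbor that is equivalent to no representative, add that neighbor as its child. At the end, the tree contains one node from each class of the component. Store it as a parenthesis string labeled by positions in neighbor lists, using $O(\ell\log\Delta)$ bits. The $i$-th representative is recovered by walking from $v$. The entry $A_{ij}$ is the number of its neighbors equivalent to the $j$-th representative. ∎

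### Proof of Lemma 3.2

Check that $A_{ij}>0$ if and only if $A_{ji}>0$. Grow a spanning tree of this support from $1$, and reject if there is none. Store each parent by its position among the at most $\Delta$ nonzero entries of the child's row.

The part sizes $b_i$ of any realization satisfy
$$b_iA_{ij}=b_jA_{ji},\tag{1}$$
$$A_{ij}\le b_j\ \ (i\ne j),\qquad A_{ii}<b_i,\qquad b_iA_{ii}\text{ is even}.\tag{2}$$
The equations (1) on tree edges determine $b$ up to a scalar. One integer solution of these is obtained by letting $b_i$ be a product with one factor per tree edge. For the edge from parent $a$ to child $c$, the factor is $A_{ac}$ if the edge lies on the path from $1$ to $i$, and $A_{ca}$ otherwise. These products are at most $\Delta^s$.

Divide by their greatest common divisor, and reject if some equation (1) fails. Then multiply by the least positive integer that makes (2) true. It is at most $2(\Delta+1)$. No realization has smaller parts. Only $O(1)$ of the numbers $b_i$ are stored at a time.

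Let $V_i$ be a copy of $\mathbb Z_{b_i}$. For $i<j$ and $0\le e<b_iA_{ij}$, join $\lfloor e/A_{ij}\rfloor\in V_i$ to $e\bmod b_j\in V_j$. By (1) and (2), this is a simple bipartite graph with degrees $A_{ij}$ and $A_{ji}$. Inside $V_i$, join elements at differences $\pm1,\dots,\pm\lfloor A_{ii}/2\rfloor$, and also at difference $b_i/2$ if $A_{ii}$ is odd. The resulting graph $H_Q$ realizes $Q$. All queries about it reduce to arithmetic on $O(s\log\Delta)$-bit integers. ∎

## Appendix B: Main Result

### Proof of Lemma 4.4

A table machine can simulate a Turing machine that reads the table, with $O(\log(s\Delta))$ extra space and a time factor $\mathrm{poly}(s,\Delta)$.

After its scan, $M$ applies Lemma 3.2 and halts if the table is rejected. Otherwise, for each $i$, it runs the algorithm for $P$ on $H_Q$ and the first node of $V_i$, computing input bits on demand. It writes the result to cell $i$.

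If $Q$ is a quotient table of $G$, the results are correct by (F2). Also $|H_Q|\le n$ by minimality, which gives the time bound.

For every accepted table with row sums at most $\Delta$, we have $\ell(H_Q)\le s$, $\Delta(H_Q)\le\Delta$ and $\log|H_Q|=O(s\log\Delta)$. So $M$ uses space $O(s\cdot p(s,\Delta))$. The load bound follows by monotonicity. Over graphs with a fixed degree bound, $M$ also rejects tables with a larger row sum. ∎

### Proof of Lemma 4.6

Suppose a tree displays $\star$ at stage $\rho$ and makes steps at stages $\rho,\dots,\rho+r$. Let $y$ be a neighbor of the tree. By (R3), $y$ displays the same symbols in these stages: first $\star$, and then $r$ bits.

Hence the tree of $y$ starts at stage $\rho$, keeps its shape through stage $\rho+r$, and receives the same $r$ answers. As $M$ is deterministic, both machines make the same pointer moves.

No entry of $A$ is read before the scan has determined the number of rows. By then the two trees are known to have the same size, so their $j$-pebbles are at the same address. Every answer therefore agrees with the stated table. ∎

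### Proof of Lemma 4.8

The *record* of a node at a stage says whether it is free, a root or a child, and in the last case gives its parent's name. It also contains the displayed symbol, the pebbles on the node and its output bit. The node under the $i$-pebble records its position in a unary code, and the root records the control state of $M$.

The register holds the stage number modulo $3$, the current and previous records, a draft of the next record, and possibly a token. A token consists of a finite control state and a destination name. The destination copies it in the next round, while the sender deletes it.

A node advances only after checking that no neighbor is behind. Adjacent stage numbers therefore differ by at most one, and their residues suffice to compare them. A node in stage $\rho$ with no neighbor behind can read the stage-$\rho$ records of all its neighbors. A free node advances under the condition in (a), applying (R4) to these records.

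A root that enters stage $\rho$ creates a token, which traverses its tree depth-first. On first reaching a node $x$, the token waits until no neighbor of $x$ is behind. The children of $x$ are the neighbors whose stage-$\rho$ records name $x$ as parent. They are in stage $\rho$, since only this token can advance them. On returning from a child, the token continues with the child of next larger name.

The first traversal determines which of (R1)–(R3) applies. A constant number of further traversals carry out the rule on the drafts. They read the answer and the stack tops, move pebbles, and distribute the new symbol. A traversal in reverse order finds preorder predecessors. On restart or dissolution, they erase all stacks. The last traversal advances each node when leaving it for the last time. So the stage-$\rho$ records remain readable for as long as the token needs them.

Each stack of $M$ has a pebble marking the node that holds its top symbol. To push, move the pebble to the next address, cyclically, and push on that node's private stack. To pop, pop there and move the pebble back. This gives (c).

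Each local operation inspects the neighbors using $O(1)$ names and counters, so it needs $O(\log K)$ bits. ∎

### Proof of Lemma 4.10

We consider the stages that all nodes reach while the run is consistent. In these stages, records depend only on color classes. Moreover, each copy of $u$ sees the register of every neighbor of $u$ in $G$.

Call a stage *final* if all nodes are free, *calm* if all display the same symbol other than $\bot$, and *mixed* otherwise.

**Claim 1.** *Once all nodes have reached a non-final stage, they all leave it within $O(\ell+S)$ rounds, where $S$ bounds the number of symbols that a tree erases in this stage.*

Distinct nodes of a tree first hold the token of this stage in distinct rounds. This round can be read off from a node's history. So, while the run is consistent, a token reaches at most one node of each color class. By Lemma 4.8(b), all trees finish in $O(\ell+S)$ rounds. By (F3) and Lemma 4.8(a), the free nodes follow within $\ell$ further rounds.

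**Claim 2.** *There are $O(\ell^2)$ mixed stages. After each of them, some node displays $\star$.*

In a mixed stage, $G$ has an edge $uv$ such that $u$ displays the largest symbol present and $v$ a smaller one. The trees containing copies of $u$ apply (R2), so $u$ displays $\star$ next. If $v$ is not free, the trees containing its copies dissolve. If $v$ is free, it joins a tree in this stage or the next.

No node becomes a root after stage $0$. Each dissolution therefore removes a color class from the set of roots, so dissolutions occur in at most $\ell$ stages. Between these stages, the set of free classes only shrinks. Thus only $O(\ell^2)$ stages contain a dissolution or a join.

**Claim 3.** *Suppose that all nodes display $\star$ at some stage, and that the stages remain calm until the last answer of the scan has been displayed. Then all trees have read the same quotient table of $G$, and the address of a node is the index of its class.*

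All trees received the same answers, so they read the same table $(s,z,A)$. During the scan, the $j$-pebble visits every address. Hence the address of a node is determined by its records. By consistency, it depends only on the color class, and equally named neighbors of a node of $G$ have equal addresses.

By Lemma 4.6, a node of $G$ with address $i$ has exactly $A_{ij}$ neighbors with address $j$. So $G$ realizes the table via the partition by addresses. Each part is a union of color classes, and by (F1) it is a single class. This proves the claim.

By Claim 2 and the initialization, every maximal sequence of calm stages begins with all machines at their start. If the sequence ends before the scan is complete, it has length $O(\ell^2\Delta)$. Otherwise Claim 3 applies. By Lemma 4.6, all later answers then agree too. So the stages stay calm until all machines have written their outputs and the trees dissolve together. A final stage can arise in no other way, because a mixed stage leaves a tree.

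The last calm sequence thus begins by stage $B=O(\ell^4\Delta)$ and lasts $O(T_M(G))$ stages. Before it, stacks have height $O(B)$. Within it, stacks are erased only at the end. By Claim 1, all nodes reach a final stage within $O(B(\ell+B)+\ell\,T_M(G))$ rounds. No node leaves this stage, since a free node advances only after a neighbor has done so. ∎

### Proof of Lemma 4.11

#### Step 1: Node machines

A *node machine* has a finite control, finitely many binary stacks and a counter $c\in\mathbb N$. Its initial control state depends on the feature. In one iteration, it tests its stack tops and whether $c=0$. For each set $X$ of control states, it also tests whether $m_X>0$ and whether $m_X>c$, where $m_X$ is the number of neighbors with control state in $X$. It then changes its control state, performs at most one operation per stack, and changes $c$ by at most one.

An R-GNN simulates this exactly. Encode the control state as a one-hot vector, so that each $m_X$ is linear in the aggregated sum. Following Siegelmann and Sontag (1992), encode a stack $b_1\dots b_h$ as $x=\sum_i(2b_i+1)4^{-i}$. With $\phi(y)=\mathrm{ReLU}(y)-\mathrm{ReLU}(y-1)$, the test bits are
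$$\phi(4x),\quad\phi(4x-2),\quad\phi(c),\quad\phi(m_X),\quad\phi(m_X-c).$$
Boolean functions of these bits and the control state are computable by an MLP.

The new value of a stack is $g(x)$ for one of the functions $x$, $(x+1)/4$, $(x+3)/4$, $4x-1$, $4x-3$. If $\beta_g$ is the bit that selects $g$, this value is
$$\sum_g\mathrm{ReLU}\big(g(x)-3(1-\beta_g)\big).$$
The counter is updated by adding one bit and subtracting another.

The precision is linear in the stack heights and in $\log(c+2)$. A machine that waits keeps its vector unchanged. A machine reads a count $m_X$ by raising $c$ from $0$ while $m_X>c$, so $c\le\Delta$ suffices.

It remains to program a node machine. Nodes of the same color class will have identical histories, as in every R-GNN.

#### Step 2: An epoch

Fix a degree bound $D\ge2$ and let $K=D^2+1$. An *epoch* is a procedure in synchronous *ticks*. In each tick, a node sends $0$, $1$ or a blank, and learns how many neighbors sent $0$ and how many sent $1$. A node of degree greater than $D$ completes no tick.

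A node starts with a *long name* in $[K]\times\{0,1,\text{blank}\}^3$. Call two nodes *siblings* if they have a common neighbor.

*Naming.* For each long name $a$ in turn, and for each $b\in[K]$ in turn, spend two ticks. In the first, the nodes that already have name $b$ send $1$. In the second, the nodes that heard a $1$ send $1$. An unnamed node with long name $a$ that hears no $1$ in the second tick takes the name $b$.

A node that completes these ticks has degree at most $D$, and so do its neighbors. It has at most $D^2$ siblings, each of which blocks at most one value, so it gets a name. If two siblings with different long names both complete the naming, they get different names.

*Rounds.* Next the nodes run $\Pi$. A *sweep* has one tick for each name $a\in[K]$ and each register position. In this tick, the nodes named $a$ send that register bit, and all others send a blank.

A node that hears both $0$ and $1$ has a *conflict*. It completes neither this tick nor any later tick of the epoch. Without a conflict, a sweep tells a node the number and the common register of its neighbors with any one name of its choice.

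A transition of $\Pi$ uses $O(\log K)$ space and hence $K^{O(1)}$ steps. So a round is simulated by a fixed number $K^{O(1)}$ of sweeps over the old registers. A node is *quiet* if it has just completed a round that did not change its state in $\Pi$.

Apart from the private stacks of $\Pi$, an epoch needs $O(\log D)$ bits per node. Each tick needs $\mathrm{poly}(D)$ local steps.

#### Step 3: Clocks

Each node has a clock $(D,e,t)$, initially $(2,0,0)$. It means that the node has completed $t$ ticks of epoch $(D,e)$. Clocks and epochs are ordered lexicographically. The node stores $D$ in full, but $e$ and $t$ only modulo $3$.

Its control state shows the three residues, whether it has completed the naming, and an array of three messages. The message for tick $t$ is at position $t\bmod3$. In an epoch $(D,0)$, all nodes use the same fixed long name.

An idle node starts the first enabled move below, and waits if there is none. It publishes the new clock and messages in a single iteration at the end of the move.

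1. **Move to $(D+1,0,0)$** if its degree exceeds $D$ or a neighbor has a larger $D$, provided that no neighbor has a smaller $D$. It erases the data of the old epoch.
2. **Move to $(D,e+1,0)$** if it has a conflict or a neighbor is in epoch $(D,e+1)$, provided that no neighbor is in an earlier epoch, and that the node and all its neighbors in epoch $(D,e)$ have completed the naming. Its new long name is its old name together with its message array. It erases the other data of the old epoch.
3. **Move to $(D,e,t+1)$** if it is not quiet or a neighbor has this clock, provided that its degree is at most $D$, it has no conflict, and every neighbor has clock $(D,e,t)$ or $(D,e,t+1)$. It counts the messages for tick $t$. If a neighbor has left the epoch by the end of the counting, it abandons the move. Otherwise it completes the tick or records a conflict.

We claim that adjacent clocks are equal, or the larger arises from the smaller by one move. When a node starts move $i$, no neighbor is behind it in the first $i$ coordinates. This stays true during the move, because clocks only grow. So simultaneous updates can be considered one after another, and there are three cases for a neighbor.

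- It agrees in the first $i$ coordinates. Then the new clock arises from the neighbor's by move $i$.
- It is ahead by move $i$. Then the clocks become equal.
- It is ahead by a move $j<i$. Then it remains so.

This proves the claim. In particular, residues suffice for all comparisons, and the finite control can test the conditions while waiting.

While a node is at tick $t$, its neighbors cannot pass $t+1$ in this epoch, so they do not overwrite their messages for tick $t$. Counts that are not abandoned are therefore correct.

#### Step 4: What an epoch computes

Fix an epoch. Give name $1$ to the nodes that never complete its naming, and let $U$ be the unfolding for the resulting names. Regard the naming as round $0$.

If $v$ completes round $r\ge1$, all its neighbors complete round $r-1$. By induction on $r$, we obtain:

> $(*)$ If $v$ completes round $r$, its simulated state is the state of every copy of $v$ after $r$ rounds of $\Pi$ on $U$.

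Indeed, $v$ has no conflict in round $r$, so its equally named neighbors have equal registers. It therefore reads exactly the weights and registers that its copies read.

In particular, if all nodes complete round $r+1$, the run on $U$ is consistent up to round $r$.

#### Step 5: Precision

Some nodes may keep working after a conflict elsewhere, so we need a local argument. Suppose that $v$ pushes on a private stack in round $r$. By $(*)$, a copy $x$ of $v$ does so too, while holding the token of some tree.

That token has already traversed the whole tree. If it first visited $y$ in round $r'$, then $y$ is at distance at most $r-r'$ from $x$. So the node of $G$ copied by $y$ completes round $r'$, and so does its entire color class.

By $(*)$, another node of the tree from the same class would have the same history up to round $r'$. It would first hold the token in the same round, which is impossible. Hence the tree has at most $\ell$ nodes.

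By Lemma 4.6, its machine runs on a table with at most $\ell$ rows and row sums at most $\Delta$. By Lemma 4.8(c), the private stacks have height at most $\sigma_M(\ell,\Delta)$.

Finally, the largest $D$ grows only when a degree exceeds it, so $D\le\Delta$. The precision is therefore $O(\log\Delta+\sigma_M(\ell,\Delta))$.

#### Step 6: The number of moves

*No node completes round $\tau+\ell+1$ of an epoch*, where $\tau$ is the bound of Lemma 4.10. Otherwise, by (F3), all nodes complete round $\tau+1$, and the run on $U$ is consistent up to round $\tau$. Then every node is quiet after round $\tau$. No node can be the first to complete the next tick, a contradiction.

*For each $D$ there are at most $\ell^2+1$ epochs.* The first node $w$ to enter $(D,e+1)$ had a conflict at some tick $t$ of $(D,e)$. So two equally named neighbors $u,u'$ of $w$ sent different messages for this tick.

As $w$ never completes the tick, neither $u$ nor $u'$ passes $t+1$ in this epoch. Their message arrays still differ when they leave it, so their next long names differ. They are siblings. By induction, they get different names in every later epoch with this $D$ whose naming they both complete. Names depend only on color classes, so this pair of classes causes no further conflict for this $D$.

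A node abandons a move or records a conflict at most once per epoch. Erasing its stacks takes time linear in the work that filled them. Altogether, each node is busy for $T_M(G)\cdot\mathrm{poly}(\ell,\Delta)$ iterations. Before convergence, some color class is busy in every iteration. Multiplying by $\ell$ gives the time bound.

#### Step 7: The fixed point

Suppose that all nodes are idle and no move is enabled.

All nodes have the same $D$. Otherwise, by connectivity, some node with the least $D$ has a neighbor with a larger one and can make move 1. Likewise, no degree exceeds $D$.

Consider the earliest epoch that is occupied. Suppose some node in it has not completed the naming, and take such a node with least $t$. By the condition on move 2, none of its neighbors has left the epoch. So it can make move 3, a contradiction.

Hence all nodes in this epoch have completed the naming. A conflict in this epoch, or an edge to a later one, would now enable move 2. So all nodes are in the same epoch, and none has a conflict.

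If the values $t$ differed, some node with the least $t$ could make move 3. Thus all clocks are equal and all nodes are quiet. By Step 4, the run on $U$ is stationary and consistent forever. By Lemma 4.10, the output bits are those of $M$ on a quotient table. The network keeps this bit in its last coordinate. ∎

### Proof of Theorem 4.2

Assume (2). Apply Lemmas 4.4 and 4.11. The network acts separately on each component, and the parameters $n,\ell,\Delta$ of a component are at most those of $G$. This gives (1) and the time bound.

Assume (1). By induction on the iterations, equivalent nodes have equal states. So $P$ is color-invariant. To decide it, use Lemma 3.1 and keep one old and one new state per class of the component of $v$. Iterate
$$x_i\leftarrow F\Big(x_i,\sum_jA_{ij}x_j\Big)$$
until nothing changes. The states take $O(\ell p)$ bits. A single update involves a constant number of sums of at most $\ell$ rationals with $O(p)$ bits each, so it also fits into $O(\ell p)$ bits.

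Both arguments apply over graphs with a fixed degree bound. ∎

## Appendix C: Further Results

### Proof of Proposition 5.1

On $K_{\Delta+1}$ with equal features, all nodes have the same state $x^t$, and $x^{t+1}=F(x^t,\Delta x^t)$. Suppose the precision is $p\ge1$.

For each $t$, the map $y\mapsto F(x^t,yx^t)$ is piecewise affine. Its coefficients and breakpoints have at most $cp$ bits, where $c\ge1$ depends only on $F$.

If $\Delta>2^{4cp}$, then $\Delta$ lies in the last piece. A nonzero slope there would give an entry of $x^{t+1}$ of absolute value at least $2^{-cp}\Delta-2^{cp}>2^p$. So all slopes are zero, and $F(x^t,(\Delta+1)x^t)=x^{t+1}$ for every $t$. The network then has the same run on $K_{\Delta+2}$, where the correct answer is different. Hence $p\ge(\log\Delta)/(4c)$. ∎

### Proof of Corollary 5.2

Theorem 4.2 with constant $p$ gives the equivalence of (2) and (3). A network of constant precision has finitely many states, so (2) implies (1). With bounded degree, the update function of a finite-state algorithm is a finite table. The simulation in the proof of Theorem 4.2 then shows that (1) implies (3). ∎

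### Proof of Corollary 5.3

Let $M$ check that $A$ is the adjacency matrix of a simple graph and, if so, run the given algorithm on each of its nodes. Its load is $O(\log\Delta)$. If $\ell=n$, every quotient table describes $G$ itself. Apply Lemma 4.11. ∎

### Proof of Corollary 5.4

By the space hierarchy theorem, some binary language $L$ is decidable in space $O(m\,q(m))$ but not in space $O(m\,p(m))$. Encode a word of length $m$ as a path on $m$ nodes labeled by its letters, with the first node marked. The distance to the mark separates all nodes, so $\ell=m$.

Let $P(G,v)=1$ if a quotient table of the component of $v$ describes such a path for a word in $L$. The components of equivalent nodes contain the same colors, so $P$ is color-invariant. By Lemma 3.1, it is decidable in space $O(\ell\,q(\ell)+\log n)$. By Theorem 4.2, precision $O(q(\ell))$ suffices, while precision $O(p(\ell))$ would put $L$ in space $O(m\,p(m))$. ∎

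### Proof of Corollary 5.5

Lemmas 4.4 and 4.11 give the networks, with no assumption on space. Conversely, an R-GNN can be simulated until it converges. Each iteration multiplies a common denominator of the states by a constant and a bound on their magnitude by $O(n)$. So polynomially many iterations take polynomial time. ∎

### Proof of Theorem 5.6

For the forward implication, simulate the network on the quotient as before, until $v$ finishes.

For the converse, change the construction as follows.

- Nodes read $n$ by comparing their counter with the size coordinate. They fix $D=\max(2,n)$.
- The table machine may also read the code $1^n0$. After the scan it reads this code twice, which takes $2n+2$ steps.
- It halts without output if the table is rejected or $|H_Q|>n$. Otherwise it pads $H_Q$ to order $n$ with isolated nodes of one feature, and proceeds as in Lemma 4.4.
- A node permanently keeps the first output bit written to it, and sets "finished" at that moment.

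The padded graph has at most $s+1$ color classes, so the load is $O(p(n))$. On a quotient table, the outputs are correct by mp-invariance. The bounds of Lemma 4.11 hold with $\max(2,n)$ in place of $\Delta$, and every node eventually receives an output. It remains to show that every output is correct.

Work in the component of a node $v$ that receives an output in round $t$ of some epoch. Suppose the responsible tree started at stage $\rho$ and its scan took $r$ steps. Then $v$ has reached stage $\rho+r+2n+2$.

All nodes complete round $t-n+1$, so the run on $U$ is consistent up to round $t-n$. By Lemma 4.8(a), at that round every node at distance $d$ from $v$ has reached stage $\rho+r+n-d$.

We claim that such a node displays the same symbols as $v$ in the stages $\rho,\dots,\rho+r+n-d$. This is clear for $d=0$. If it holds for $u$ at distance $d$, then $u$ displays $\star$ followed by bits. So the trees of its copies apply (R3) in all these stages except possibly the last. By consistency, every neighbor of $u$ in $G$ displays the same symbols up to stage $\rho+r+n-d-1$. This proves the claim.

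Since all distances are less than $n$, the stages $\rho,\dots,\rho+r$ are calm. By Claim 3 in the proof of Lemma 4.10, the tree scanned a quotient table, and the address of $v$ is the index of its class. By Lemma 4.6, the tree's entire run is on this table. Hence the output is correct. ∎
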